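\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TT}{\mathbb{T}}

\title{A Short Proof of the Characterization of\\ Geometric-Tail Catastrophe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Lu determined the age-based catastrophe mechanisms under which the transform of the completion time has uniform affine structure. In discrete time, with hazards in $(0,1)$, they are those whose hazard is constant from the second step on. In continuous time, with a positive locally integrable hazard and base laws that may have atoms, only Poisson resetting qualifies. We give a shorter proof of both theorems, including all four equivalent conditions in each. For the converse direction, the M\"obius rigidity argument is replaced by a comparison of mean completion times under four laws with at most two atoms each. Derivative reduction follows by taking out one linear factor, with no moment recursion. The same three lemmas serve both time scales.
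\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}

A task that is repeatedly interrupted and begun afresh is a standard model for randomized algorithms~\cite{LSZ93} and for diffusive search~\cite{EM11}. When the interruptions are memoryless, the mean completion time is determined by one value of the transform of the uninterrupted running time~\cite{BP21,FP21}. Wang and Lu~\cite{WL26} traced this fact to an affine structure of the completion-time transform. Their main theorem identifies all mechanisms with that structure.

The hard part of their proof starts from the assumption that the mean is some function of one transform value. They show that this function is locally a M\"obius map, glue the local maps together, and recover the hazard from the coefficients. The function itself turns out to be unnecessary, and we use only the following observation.

\begin{quote}
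\emph{Two tasks that share a transform value still share it after each is mixed, in the same proportion, with a third task.}
\end{quote}

The mean is a ratio of two expectations. Comparing it before and after mixing separates the numerator from the denominator, and the survival function can then be read off from the numerator.

\subsection{Setup and Affine Structure}\label{sec:setup}

Let $\TT=\{1,2,\dots\}$ (discrete time) or $\TT=(0,\infty)$ (continuous time). A \emph{base time} is any random variable $T_0$ with values in $\TT$. An \emph{age-based mechanism} is given by a survival function, which we define for all real $t\ge0$ by
\[
  S(t)=\prod_{1\le i\le t}(1-h_i)\quad\text{(discrete)},
  \qquad
  S(t)=\exp\Bigl(-\int_0^t h(y)\,dy\Bigr)\quad\text{(continuous)}.
\]
Here every $h_i$ lies in $(0,1)$, and $h>0$ is integrable on each interval $(0,t)$. The catastrophe time $R\in\TT\cup\{\infty\}$ is independent of $T_0$ and satisfies $P(R>t)=S(t)$.

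An attempt lasts $\min(T_0,R)$ and succeeds if $T_0<R$. Independent attempts are made until one succeeds, and $T$ is their total length. The success probability $p=E[S(T_0)]$ is positive, so $T<\infty$ almost surely. We write
\[
  g(z)=E[z^{T_0}],\qquad G_T(w)=E[w^T],\qquad
  \hat f_0(\lambda)=E[e^{-\lambda T_0}],\qquad \hat f_T(\lambda)=E[e^{-\lambda T}].
\]

\begin{definition}[Uniform affine structure~\cite{WL26}]\label{def:affine}
Put $(\Phi,\varphi,x_*)=(G_T,g,1)$ in discrete time and $(\Phi,\varphi,x_*)=(\hat f_T,\hat f_0,0)$ in continuous time. A mechanism has \emph{uniform affine structure} if there are functions $a,b,c,d,u$, not depending on $T_0$, such that for every base time
\begin{equation}\label{eq:affine}
  \Phi(x)=\frac{a(x)\,\varphi(u(x))+b(x)}{c(x)\,\varphi(u(x))+d(x)}
\end{equation}
at and near $x_*$, with a denominator that is nonzero at $x_*$.\footnote{We read \eqref{eq:affine} on the side of $x_*$ where $\Phi$ is automatically finite. The two-sided reading is equivalent, because the transform of a positive measure is singular at the real endpoint of its domain of convergence~\cite[Ch.~II, \S5]{Widder41}.} The functions $a,b,c,d$ are required to be analytic near $x_*$, with $a,c\not\equiv0$. In discrete time $u$ is linear with $u(1)\in(0,1)$. In continuous time $u(x)=x+r$ for some $r>0$.
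\end{definition}

\subsection{Main Results}

We reprove the following two theorems of Wang and Lu, for the mechanisms described in \S\ref{sec:setup}.

\medskip
\noindent\textbf{I.\ Discrete time.}
This is Theorem~3.6 of~\cite{WL26}, together with Corollary~3.8 there.

\begin{theorem}[Characterization]\label{thm:discrete}
For a discrete-time mechanism with all $h_t\in(0,1)$, the following conditions are equivalent.
\begin{enumerate}[\rm (A)]
\item Geometric tail: there are $s\in(0,1)$ and $\kappa>0$ with $S(t)=\kappa s^t$ for all integers $t\ge1$. That is, $h_2=h_3=\cdots$.
\item The mechanism has uniform affine structure.
\item Derivative reduction: there is $z_0\in(0,1)$ such that, for each $k\ge1$ and among finitely supported $T_0$, the $k$-th factorial moment of $T$ is determined by $g(z_0),\dots,g^{(k-1)}(z_0)$.
\item There are $z_0\in(0,1)$ and $\kappa>0$ with $p=\kappa\,g(z_0)$ for every finitely supported $T_0$.
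\end{enumerate}
When they hold, the whole sequence $(h_t)_{t\ge1}$ is constant if and only if $\kappa=1$ in {\rm (D)}.
\end{theorem}

In~\cite{WL26}, condition (A) is written in terms of the first-step survival probability $S(1)=\kappa s$.

\medskip
\noindent\textbf{II.\ Continuous time.}
This is Theorem~5.7 of~\cite{WL26}. As there, base times may have atoms.

\begin{theorem}[Continuous-time characterization]\label{thm:continuous}
For a continuous-time mechanism whose hazard is positive and integrable on bounded intervals, the following conditions are equivalent.
\begin{enumerate}[\rm (a)]
\item Poisson resetting: there is $r>0$ with $S(t)=e^{-rt}$ for all $t>0$.
\item The mechanism has uniform affine structure.
\item Derivative reduction: there is $r_0>0$ such that, for each $k\ge1$ and among all base times, $E[T^k]$ is determined by $\hat f_0(r_0),\dots,\hat f_0^{(k-1)}(r_0)$.
\item There is $r_0>0$ with $p=\hat f_0(r_0)$ for every base time.
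\end{enumerate}
\end{theorem}

\subsection{Architecture of the Paper}

\S\ref{sec:completion} proves a renewal identity and derivative reduction. \S\ref{sec:char} proves the mixing lemma and Theorem~\ref{thm:discrete}. All three lemmas hold on both time scales, and \S\ref{sec:continuous} applies them to obtain Theorem~\ref{thm:continuous}. No result of~\cite{WL26} is assumed. \S\ref{sec:related} compares the proofs and credits the ideas we borrow, and \S\ref{sec:further} closes with two comments.

\section{Completion Time under Age-Based Catastrophe}\label{sec:completion}

\subsection{The Renewal Identity}

For $t,\lambda>0$ define
\[
  F(t)=\int_0^t S(y)\,dy,\qquad
  K(\lambda)=E\bigl[e^{-\lambda T_0}S(T_0)\bigr],\qquad
  L(\lambda)=E\int_0^{T_0}e^{-\lambda y}S(y)\,dy .
\]
The following identity is standard~\cite{PR17,BP21,FP21}.

\begin{lemma}[Renewal identity]\label{lem:renewal}
For every mechanism, every base time and every $\lambda>0$,
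\begin{equation}\label{eq:renewal}
  \hat f_T(\lambda)=\frac{K(\lambda)}{K(\lambda)+\lambda L(\lambda)},
  \qquad
  E[T]=\frac{E[F(T_0)]}{E[S(T_0)]}\in(0,\infty].
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell=\min(T_0,R)$. Taking expectations in $1-e^{-\lambda\ell}=\lambda\int_0^{T_0}e^{-\lambda y}\mathbf 1_{\{R>y\}}\,dy$ gives $E[e^{-\lambda\ell}]=1-\lambda L$. Success contributes $K$ to this expectation, so failure contributes $1-\lambda L-K$. After a failure the remaining time is an independent copy of $T$. Hence $\hat f_T=K+(1-\lambda L-K)\hat f_T$, which is the first formula.

It follows that $(1-\hat f_T)/\lambda=L/(K+\lambda L)$. As $\lambda\downarrow0$, monotone convergence shows that the left side tends to $E[T]$, that $L\to E[F(T_0)]$, and that $K\to E[S(T_0)]$. Also $\lambda L=1-E[e^{-\lambda\ell}]\to0$. This gives the second formula.
\end{proof}

\subsection{Derivative Reduction by Factoring}

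\begin{lemma}[Derivative reduction]\label{lem:drp}
Assume uniform affine structure and put $u_*=u(x_*)$. For every $k\ge1$, the $k$-th factorial moment of $T$ (discrete time) or its $k$-th moment (continuous time) is finite and is determined by $\varphi(u_*),\dots,\varphi^{(k-1)}(u_*)$.
\end{lemma}

\begin{proof}
Since $\Phi(x_*)=1$, every base time satisfies $(a-c)(x_*)\,\varphi(u_*)+(b-d)(x_*)=0$. The base times $T_0\equiv1$ and $T_0\equiv2$ have different values of $\varphi(u_*)$, so $a-c$ and $b-d$ both vanish at $x_*$. Write $a-c=(x-x_*)\tilde a$ and $b-d=(x-x_*)\tilde b$ with $\tilde a,\tilde b$ analytic. Then
\[
  \Phi(x)=1+(x-x_*)H(x),\qquad
  H=\frac{\tilde a\,\varphi(u)+\tilde b}{c\,\varphi(u)+d}.
\]
The function $H$ is analytic at $x_*$, since $\varphi$ is analytic at $u_*$ and the denominator does not vanish. Thus $\Phi^{(k)}(x_*)=kH^{(k-1)}(x_*)$, and differentiating $H$ only $k-1$ times produces no derivative of $\varphi$ of order above $k-1$. By monotone convergence, the one-sided derivative $\Phi^{(k)}(x_*)$ is the $k$-th factorial moment in discrete time and $(-1)^kE[T^k]$ in continuous time.
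\end{proof}

\section{Characterization of Geometric-Tail Catastrophe}\label{sec:char}

\subsection{The Mixing Lemma}

The next lemma carries the converse direction of both theorems.

\begin{lemma}[Mixing]\label{lem:mixing}
Let $z\in(0,1)$. Suppose that $E[T]$ is determined by $E[z^{T_0}]$ among base times taking at most two values. Then there are constants $\alpha,\beta$ with $F(t)=\alpha-\beta z^t$ for all $t\in\TT$.
\end{lemma}

\begin{proof}
Fix $t_1<t_2<t_3$ in $\TT$, and let $X$ take values in $\{t_1,t_3\}$ with $E[z^X]=z^{t_2}$. Write $F_i=F(t_i)$, $S_i=S(t_i)$, $\bar F=E[F(X)]$ and $\bar S=E[S(X)]$.

The base times $X$ and $t_2$ have the same value of $E[z^{T_0}]$. They still do if each is replaced by $t_1$ with probability $1/2$. All four of these base times take at most two values, so the hypothesis and~\eqref{eq:renewal} give
\[
  \frac{\bar F}{\bar S}=\frac{F_2}{S_2}=:m,
  \qquad
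  \frac{F_1+\bar F}{S_1+\bar S}=\frac{F_1+F_2}{S_1+S_2}.
\]
Subtract $m$ from both sides of the second equation:
\[
  \frac{F_1-mS_1}{S_1+\bar S}=\frac{F_1-mS_1}{S_1+S_2}.
\]
The common numerator is nonzero, because $F_1<F_2=mS_2\le mS_1$. Therefore $\bar S=S_2$, and so $\bar F=F_2$.

Thus $(z^{t_2},F_2)=(E[z^X],E[F(X)])$ lies on the segment from $(z^{t_1},F_1)$ to $(z^{t_3},F_3)$. Any three of the points $(z^t,F(t))$, $t\in\TT$, are therefore collinear, so all of them lie on one nonvertical line.
\end{proof}

\subsection{The Characterization Theorem}

We now prove Theorem~\ref{thm:discrete}. In discrete time $S$ is constant on each interval $[t,t+1)$ with $t$ an integer.

\begin{proof}[Proof of {\rm (A)$\Rightarrow$(B)}]
Put $w=e^{-\lambda}$ and $u=sw$. Then $K=\kappa g(u)$ and
\[
  \lambda L=(1-w)\,E\sum_{t=0}^{T_0-1}w^tS(t)
  =(1-w)\Bigl(1+\kappa\,\frac{u-g(u)}{1-u}\Bigr).
\]
So $G_T=K/(K+\lambda L)$ has the form~\eqref{eq:affine}, with
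\[
  a=\kappa,\qquad b=0,\qquad c=\kappa\,\frac{w-u}{1-u},\qquad
  d=(1-w)\Bigl(1+\frac{\kappa u}{1-u}\Bigr).
\]
These functions are analytic near $w=1$, where $c=\kappa$ and the denominator equals $\kappa g(s)>0$.
\end{proof}

\begin{proof}[Proof of {\rm (B)$\Rightarrow$(C)}]
Apply Lemma~\ref{lem:drp} and take $z_0=u(1)$.
\end{proof}

\begin{proof}[Proof of {\rm (C)$\Rightarrow$(A)}]
The case $k=1$ and Lemma~\ref{lem:mixing} give $F(t)=\alpha-\beta z_0^t$ for integers $t\ge1$. Hence
\[
  S(t)=F(t+1)-F(t)=\beta(1-z_0)\,z_0^t\qquad(t\ge1).
\]
This is (A) with $s=z_0$ and $\kappa=\beta(1-z_0)$, which is positive because $S$ is.
\end{proof}

\begin{proof}[Proof of {\rm (A)$\Leftrightarrow$(D)} and of the last assertion]
The identity $E[S(T_0)]=\kappa E[z_0^{T_0}]$ holds for all finitely supported $T_0$ exactly when it holds for constant $T_0$, that is, when $S(t)=\kappa z_0^t$ for all $t\in\TT$. In that case $h_1=1-\kappa z_0$ and $h_t=1-z_0$ for $t\ge2$. These agree exactly when $\kappa=1$.
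\end{proof}

\section{Continuous-Time Theory}\label{sec:continuous}

\begin{proof}[Proof of Theorem~\ref{thm:continuous}]
(a)$\Rightarrow$(b): With $u=\lambda+r$ we have $K=\hat f_0(u)$ and $L=(1-\hat f_0(u))/u$. Lemma~\ref{lem:renewal} gives
\[
  \hat f_T(\lambda)=\frac{u\,\hat f_0(u)}{r\,\hat f_0(u)+\lambda}.
\]
This has the form~\eqref{eq:affine}, and the denominator at $\lambda=0$ is $r\hat f_0(r)>0$.

(b)$\Rightarrow$(c): Apply Lemma~\ref{lem:drp} and take $r_0=u(0)$.

(c)$\Rightarrow$(a): The case $k=1$ and Lemma~\ref{lem:mixing} with $z=e^{-r_0}$ give $F(t)=\alpha-\beta e^{-r_0t}$ for $t>0$. As $S$ is continuous, $S(t)=F'(t)=\beta r_0e^{-r_0t}$. Finally, $S(0+)=1$ forces $\beta r_0=1$.

(a)$\Leftrightarrow$(d): The identity $E[S(T_0)]=E[e^{-r_0T_0}]$ holds for all $T_0$ exactly when it holds for constant $T_0$, that is, when $S(t)=e^{-r_0t}$ for all $t>0$.
\end{proof}

\begin{remark}[The free first step]
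On both time scales, Lemma~\ref{lem:mixing} makes $S$ a constant multiple of an exponential on $\TT$. In continuous time the constant is fixed by letting $t\downarrow0$. The integers $t\ge1$ allow no such limit, which is why $h_1$ stays free.
\end{remark}

\section{Related Work}\label{sec:related}

\paragraph{The Original Proof.}
The theorems and Definition~\ref{def:affine} are due to Wang and Lu~\cite{WL26}, whose proof is the only earlier one we know. We keep their cycle of implications and their treatment of (D) and (d). They also noticed that the converse needs only $k=1$, and they too test it on two-point laws. The proofs differ in three places.

\begin{itemize}
\item \emph{The converse.} Their argument has five steps and is given once for each time scale. It writes $E[T]=\psi(g(z_0))$, computes $\psi$ as a M\"obius map on each of a family of intervals, proves that these maps coincide, deduces an affine relation between $F$ and $S$, and solves that relation for the hazard. Lemma~\ref{lem:mixing} needs two equations and one subtraction. It yields $F$ explicitly, and $S$ is then its difference or derivative.
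\item \emph{Derivative reduction.} They cancel the top derivative in a Leibniz expansion and then use a recursion over all lower moments \cite[Lemma~2.7]{WL26}. In Lemma~\ref{lem:drp} the top derivative never appears. The factorization used there extends the one by which they compute the memoryless mean \cite[Corollary~2.3]{WL26}.
\item \emph{The transforms.} They compute the conditional laws of failed and successful attempts for each class of mechanisms, and obtain the general mean from Wald's identity. Here all the required formulas come from Lemma~\ref{lem:renewal}.
\end{itemize}

\paragraph{Renewal Formulas for Restart.}
Conditioning on the first attempt under a general restart law is the method of Pal and Reuveni~\cite{PR17}. Discrete-time versions appear in Bonomo and Pal~\cite{BP21} and in Flynn and Pilyugin~\cite{FP21}. Lemma~\ref{lem:renewal} is a form of their identity.

\paragraph{Weighted Means and Mixtures.}
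Ratios of expectations such as the mean in~\eqref{eq:renewal} underlie the weighted means of Bajraktarevi\'c~\cite{Baj58} and of Acz\'el and Dar\'oczy~\cite{AD63}, and the weighted utility of Chew~\cite{Chew83}. Mixing two equivalent laws with a third is the operation in the independence axiom of expected utility; see~\cite{FW95} for its history. In that language, the proof of Lemma~\ref{lem:mixing} says that independence forces equivalent laws to have equal weight. The final chord argument is the classical one for the equality of quasi-arithmetic means~\cite[Ch.~III]{HLP52}; a related statement is in~\cite{Stroock23}. These devices are not ours. Our contribution is to use them to shorten the proof of the characterization.

\section{Further Directions}\label{sec:further}

\paragraph{Other Statistics.}
The proof of Lemma~\ref{lem:mixing} uses only the strict monotonicity of $t\mapsto z^t$. If $E[T]$ is determined by $E[\chi(T_0)]$ among finitely supported base times, for some strictly monotone $\chi\colon\TT\to\mathbb R$, the same argument shows that $F$ and $S$ are both affine functions of $\chi$. One may ask which mechanisms allow $E[T]$ to be determined by several prescribed transform values.

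\paragraph{Stability.}
The mixing argument involves only three time points at once, so it may be a convenient starting point for a quantitative version of the converse. We have not pursued this, nor the exponential approximation bounds of~\cite{WL26}, which are separate from the characterization.

\begin{thebibliography}{99}

\bibitem{AD63}
J.~Acz\'el and Z.~Dar\'oczy.
\"Uber verallgemeinerte quasilineare Mittelwerte, die mit Gewichtsfunktionen gebildet sind.
\emph{Publ. Math. Debrecen} 10 (1963), 171--190.

\bibitem{Baj58}
M.~Bajraktarevi\'c.
Sur une \'equation fonctionnelle aux valeurs moyennes.
\emph{Glasnik Mat.-Fiz. Astronom. Ser.~II} 13 (1958), 243--248.

\bibitem{BP21}
O.~L. Bonomo and A.~Pal.
First passage under restart for discrete space and time: application to one-dimensional confined lattice random walks.
\emph{Phys. Rev. E} 103 (2021), 052129.

\bibitem{Chew83}
S.~H. Chew.
A generalization of the quasilinear mean with applications to the measurement of income inequality and decision theory resolving the Allais paradox.
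\emph{Econometrica} 51 (1983), 1065--1092.

\bibitem{EM11}
M.~R. Evans and S.~N. Majumdar.
Diffusion with stochastic resetting.
\emph{Phys. Rev. Lett.} 106 (2011), 160601.

\bibitem{FW95}
P.~Fishburn and P.~Wakker.
The invention of the independence condition for preferences.
\emph{Management Sci.} 41 (1995), 1130--1144.

\bibitem{FP21}
J.~M. Flynn and S.~S. Pilyugin.
First passage with restart in discrete time: with applications to biased random walks on the half-line.
arXiv:2108.11508, 2021.

\bibitem{HLP52}
G.~H. Hardy, J.~E. Littlewood and G.~P\'olya.
\emph{Inequalities}, 2nd edition.
Cambridge University Press, 1952.

\bibitem{LSZ93}
M.~Luby, A.~Sinclair and D.~Zuckerman.
Optimal speedup of Las Vegas algorithms.
\emph{Inform. Process. Lett.} 47 (1993), 173--180.

\bibitem{PR17}
A.~Pal and S.~Reuveni.
First passage under restart.
\emph{Phys. Rev. Lett.} 118 (2017), 030603.

\bibitem{Stroock23}
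D.~W. Stroock.
Integral functionals of probability measures that depend only on the mean.
arXiv:2301.01195, 2023.

\bibitem{WL26}
S.~Wang and Z.~Lu.
On completion times under memoryless catastrophe.
arXiv:2609.16566, 2026.

\bibitem{Widder41}
D.~V. Widder.
\emph{The Laplace Transform}.
Princeton University Press, 1941.

\end{thebibliography}

\end{document}
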